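# The Sharp Scale of the Bulk Local Semicircle Law for Weakly Correlated Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleermann, Kirsch and Kriecherbauer proved a local semicircle law, almost down to the scale $N^{-1}$, for a class of exchangeable ensembles whose $\ell$-point correlations may be as large as $N^{-\ell/2}$. We determine what such a correlation bound yields without exchangeability, for Gaussian entries and the Stieltjes transform in the bulk. Let the entries of a real symmetric $N\times N$ matrix be jointly Gaussian and approximately standardized, with pairwise covariances at most $\varepsilon\in[N^{-1},N^{-1/2}]$ in modulus, and put $\rho=\varepsilon\sqrt N$. We prove the averaged bulk local law with error $\rho^2/(\eta(\eta+\rho))$ at scale $\eta$. For all $\varepsilon\ge C/N$ in this range we construct an ensemble which attains this error at the origin, on every scale $\eta\le 1/2$. Thus for correlations of order $N^{-\ell/2}$ the sharp scale is $N^{-1/2}$. If $\varepsilon$ is polynomially smaller than $N^{-1/2}$ and the covariance matrix is not too degenerate, bulk universality follows.

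## 1. Introduction

A local semicircle law compares the empirical spectral distribution $\sigma_N$ of a random matrix with the semicircle distribution $\sigma$ on intervals which shrink with the dimension $N$. It is usually stated as a bound on the difference of the Stieltjes transforms $s$ and $m$ at distance $\eta$ from the real axis. For independent entries, Erdős, Schlein and Yau [12] reached scales close to $N^{-1}$, and the optimal error is now known to be $(N\eta)^{-1}$, see [6].

For correlated entries, local laws have been obtained under translation invariance, finite range of dependence, or decay of the correlations with the distance between entries [2, 3, 8, 9, 10]. Recent work on mesoscopic fluctuations can be found in [11]. The general framework of Erdős, Krüger and Schröder [10, Assumption (C)] requires the matrix of absolute covariances of the unnormalized entries to have operator norm $N^{o(1)}$. A uniform bound on the covariances guarantees this only if it is $N^{-2+o(1)}$.

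Fleermann, Kirsch and Kriecherbauer [13] allow much larger correlations. In their ensembles of Curie-Weiss type, a product of $\ell$ distinct entries may have expectation of order $N^{-\ell/2}$. They obtain the bulk error $(N\eta)^{-1/2}$ almost down to $\eta=N^{-1}$. Their proof uses that the entries are conditionally i.i.d.

The global law needs no such structure: it holds for all approximately uncorrelated ensembles [7, 14, 15]. These include the standardized Gaussian ensembles with covariances at most $1/N$. Under a slightly stronger decay, the largest eigenvalue of such a Gaussian ensemble tends to $2$ [5]. One may therefore ask whether the local law of [13] also follows from the correlation decay alone.

In this paper we show that it does not, and we find what replaces it for Gaussian entries in the bulk. Suppose that the covariances are bounded by $\varepsilon\in[N^{-1},N^{-1/2}]$, and let $\rho=\varepsilon\sqrt N$. Theorem 6 bounds $|s-m|$ in the bulk by

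$$\Psi(\eta):=\frac{\rho^2}{\eta(\eta+\rho)},$$

up to an arbitrarily small power of $N$. Theorem 7 shows, for $\varepsilon\ge C/N$, that this bound is attained at the origin. In particular, covariances of order $1/N$ are compatible with $\sqrt N$ eigenvalues that are exactly zero.

We are not aware of an earlier local law under this hypothesis. The comparison theorems of Bandeira, Boedihardjo and van Handel [4] allow arbitrary Gaussian matrices, but they are effective only when the covariance operator of the normalized matrix has small norm. Here that norm can be of order one already for $\varepsilon=1/N$ (Example 4).

The extremal example is a chiral Gaussian ensemble [21], written in a basis in which its symmetry is nearly invisible to pairs of entries. Hiding a linear relation by a Hadamard matrix is an idea we take from Aaronson's Fourier checking problem [1].

The upper bound builds on the random characteristics of von Soosten and Warzel [19]. Our characteristic is both random and matrix-valued; deterministic matrix-valued characteristics appear in [9]. Three further steps give the sharp error:

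- Each eigendirection of the covariance is switched off at a time determined by its eigenvalue.
- The characteristic starts with a margin of small trace, which keeps it in the upper half-plane.
- Its endpoint is compared with the spectral parameter through the log-determinant, where the first-order errors cancel.

No stability analysis of a Dyson equation is needed.

Section 2 contains the statements and the construction, and Section 3 proves the upper bound. In the Appendix we deduce sharp bounds for bulk intervals and, under a nondegeneracy condition, bulk universality.

## 2. Setup and Main Results

### 2.1. Weakly correlated Gaussian ensembles

For an $N\times N$ matrix $A$ we write $\langle A\rangle:=N^{-1}\operatorname{tr}A$, $\|A\|_2:=\langle A^*A\rangle^{1/2}$ and $\operatorname{Im}A:=(A-A^*)/2i$. The operator norm is $\|A\|$. Inequalities between Hermitian matrices refer to the semidefinite order, and scalars are identified with multiples of $I$. Throughout,

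$$N^{-1}\le\varepsilon=\varepsilon_N\le N^{-1/2},\qquad \rho:=\varepsilon\sqrt N,\qquad\text{so that}\qquad N^{-1}\le\varepsilon\le\rho^2\le1. \tag{1}$$

**Definition 1.** A real symmetric random matrix $H=N^{-1/2}X$ is called *$\varepsilon$-correlated* if its entries are jointly Gaussian and

a) $|\mathbb EX_{ij}|\le\sqrt\varepsilon$ for all $i,j$, and $|\operatorname{Cov}(X_{ij},X_{kl})|\le\varepsilon$ whenever $\{i,j\}\ne\{k,l\}$;

b) $|\operatorname{Var}X_{ij}-1|\le\varepsilon$ for $i\neq j$, and $\operatorname{Var}X_{ii}\le2$.

**Remark 2.** By Wick's formula, a) gives $|\mathbb E\,Y_1\cdots Y_\ell|\le C_\ell\,\varepsilon^{\ell/2}$ for distinct entries $Y_1,\dots,Y_\ell$ in the upper triangle of $X$. Conversely, the cases $\ell=1,2$ of this bound give a) up to a constant. The decay rate of [13] thus corresponds to $\varepsilon=C/N$.

Diagonalizing the covariance, we write

$$H=\mathbb EH+\sum_a\sqrt{c_a}\,g_aA_a .$$

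Here $c_a>0$, the $g_a$ are independent standard Gaussians, and the $A_a$ are real symmetric with $\operatorname{tr}A_aA_b=\delta_{ab}$. Bessel's inequality takes the form

$$\sum_a|\langle A_aY\rangle|^2\le N^{-1}\|Y\|_2^2. \tag{2}$$

We define

$$S[Y]:=\sum_ac_aA_aYA_a,\qquad \Delta:=S[I]-I,\qquad T:=\sum_ac_a^2A_a^2 .$$

Conditions a) and b) enter the upper bound only through the next lemma.

**Lemma 3.** *If $H$ is $\varepsilon$-correlated, then each of the numbers*
$$\|\mathbb EH\|_2^2,\qquad\|\Delta\|_2^2,\qquad\langle T\rangle,\qquad|\langle\Delta\rangle|,\qquad(\mathbb E\langle H\rangle^2)^{1/2}$$
*is at most $9\rho^2$.*

*Proof.* Clearly $\|\mathbb EH\|_2^2\le\varepsilon$. From $S[I]_{ij}=N^{-1}\sum_k\operatorname{Cov}(X_{ik},X_{kj})$ we get $|\Delta_{ij}|\le2\varepsilon$ for all $i,j$. Hence $\|\Delta\|_2^2\le4\rho^2$ and $|\langle\Delta\rangle|\le2\varepsilon$. Next,
$$N\langle T\rangle=\sum_ac_a^2=\sum_{i,j,k,l}\operatorname{Cov}(H_{ij},H_{kl})^2\le 8+N^2\varepsilon^2 .$$
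Finally, $\mathbb E\langle H\rangle^2\le N^{-3}(2N+2N^2\varepsilon)\le4\varepsilon^2$. Now use (1). ∎

**Example 4.** i) Let $X_{ij}=g_{ij}+N^{-1/2}g$ for $i\le j$, with independent standard Gaussians $g_{ij}$ and $g$. This exchangeable ensemble is $N^{-1}$-correlated, and $\max_ac_a\ge1$.

ii) Let $\Gamma$ be a GOE matrix, normalized by $\mathbb E\,\Gamma_{ij}\Gamma_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Let $U$ be a real symmetric orthogonal matrix whose diagonal entries all equal $u\in(0,1/2]$. We set

$$H^U:=\frac{\Gamma-U\Gamma U}{\sqrt{2N(1-u^2)}} .$$

For $N=4^k$ one may take $U=(I_4-\frac12\mathcal E_4)^{\otimes k}$, where $\mathcal E_4$ is the $4\times4$ matrix of ones. All entries of this $U$ are $\pm N^{-1/2}$, and $u=N^{-1/2}$. By Lemma 9 below, $H^U$ is then $(3/N)$-correlated and always has at least $\sqrt N$ zero eigenvalues.

### 2.2. Stochastic domination and Stieltjes transforms

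**Definition 5.** For random variables $\xi$ and numbers $\alpha>0$, depending on $N$ and possibly on further parameters, we write $\xi\prec\alpha$ if for all $\delta,D>0$ we have $\mathbb P(|\xi|>N^\delta\alpha)\le C_{\delta,D}N^{-D}$, uniformly in those parameters.

For $z=E+i\eta$ with $\eta>0$, let $s(z):=\langle(H-z)^{-1}\rangle$. This is the Stieltjes transform of the empirical spectral distribution $\sigma_N$ of $H$. The semicircle distribution $\sigma$ has density $f_\sigma(x)=(2\pi)^{-1}\sqrt{(4-x^2)_+}$. Its Stieltjes transform $m=m(z)$ satisfies $m=-1/(z+m)$ and $|m|\le1$. For $\tau\in(0,1)$ we use the bulk domain

$$\mathcal B_N(\tau):=[-2+\tau,2-\tau]+i\,[\tau/N,\,1/\tau],$$

on which $\operatorname{Im}m\ge c(\tau)>0$.

### 2.3. Main Results

**Theorem 6.** *Fix $\tau\in(0,1)$. Uniformly over $\varepsilon\in[N^{-1},N^{-1/2}]$ and over all $\varepsilon$-correlated ensembles,*

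$$|s(z)-m(z)|\prec\Psi(\eta)=\frac{\rho^2}{\eta(\eta+\rho)},\qquad z\in\mathcal B_N(\tau).$$

**Theorem 7.** *There are absolute constants $c,C>0$ such that, for all large $N$ and all $\varepsilon\in[C/N,N^{-1/2}]$, some centered $\varepsilon$-correlated ensemble $H$ has both of the following properties:*

i) *$\dim\ker H\ge c\rho N$ almost surely;*

ii) *$\mathbb E\operatorname{Im}s(i\eta)-\operatorname{Im}m(i\eta)\ge c\,\Psi(\eta)$ for all $\eta\in(0,1/2]$.*

Since $|s|\le1/\eta$, part ii) excludes any improvement of Theorem 6 by a power of $N$, at any scale $\eta\in[\tau/N,1/2]$.

**Remark 8.** Take $\varepsilon=C/N$ with $C$ as in Theorem 7. For Gaussian ensembles with this decay, the two theorems say the following about bounds that are uniform in the bulk.

1. The local law holds for $\eta\ge N^{-1/2+\delta}$ and can fail for $\eta\le N^{-1/2}$.
2. The bound $|s-m|\prec(N\eta)^{-1/2}$ of [13] holds for $\eta\ge N^{-1/3}$ and can fail for $\eta\le N^{-1/3-\delta}$.
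3. The strong bound $(N\eta)^{-1}$ can fail at every scale $\eta\le N^{-\delta}$.

We make no claim about the spectral edges or about individual resolvent entries. We also do not claim that $\Psi$ is optimal at a fixed energy $E\ne0$.

We now prove Theorem 7, using the ensembles $H^U$. The mechanism is that $H^U$ anticommutes with $U$. The number of zero eigenvalues is then governed by the trace of $U$, whereas the covariances are governed by products of two entries of $U$.

**Lemma 9.** *Suppose that the off-diagonal entries of $U$ are at most $\beta\le u$ in modulus. Then $H^U$ satisfies a) and b) of Definition 1 for every $\varepsilon\ge3u\beta$, and $\dim\ker H^U\ge uN$.*

*Proof.* For $X=\sqrt NH^U$ we have

$$\mathbb EX_{ij}X_{kl}=\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-U_{ik}U_{jl}-U_{il}U_{jk}}{1-u^2}. \tag{3}$$

If $\{i,j\}\ne\{k,l\}$, each product of entries of $U$ contains an off-diagonal factor. So (3) is at most $\frac83u\beta$ in modulus. The variance is $1-U_{ij}^2/(1-u^2)$ off the diagonal and $2$ on it.

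Since $UH^U=-H^UU$, the matrix $H^U$ maps the $+1$-eigenspace of $U$ into the $-1$-eigenspace. Their dimensions differ by $\operatorname{tr}U=uN$. ∎

**Lemma 10.** *Let $u\ge N^{-1/2}$ and let $N$ exceed an absolute constant. Then for $H=H^U$ and $0<\eta\le1/2$,*
$$\mathbb E\operatorname{Im}s(i\eta)-\operatorname{Im}m(i\eta)\ge\tfrac18\min(u/\eta,\ u^2/\eta^2).$$

*Proof.* The spectrum is symmetric, so $s(i\eta)=i\gamma$ with $\gamma>0$. Put $\bar\gamma:=\mathbb E\gamma$ and $\gamma_0:=\operatorname{Im}m(i\eta)\le1$, so that $\gamma_0^2+\eta\gamma_0=1$. The kernel gives $\gamma\ge u/\eta$, which settles the case $\eta\le u/2$. If $\eta>u/2$ and $\bar\gamma>2$, the claim is also clear. So assume $\eta>u/2$ and $\bar\gamma\le2$.

Let $G:=(H-i\eta)^{-1}$. Anticommutation gives $UGU=-G^*$ and $\langle UHG\rangle=0$. As $HG=I+i\eta G$, the latter identity yields $\langle UG\rangle=iu/\eta$. By (3),
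$$(1-u^2)S[G]=\langle G\rangle-\langle UG\rangle U+N^{-1}(G+G^*).$$
Gaussian integration by parts gives $1-\eta\bar\gamma=\mathbb E\langle HG\rangle=-\mathbb E\langle S[G]G\rangle$. We take real parts and use $\operatorname{Re}\langle(G+G^*)G\rangle=\frac12\langle(G+G^*)^2\rangle\ge0$. This gives

$$\mathbb E\gamma^2\ge\frac{u^2}{\eta^2}+(1-u^2)(1-\eta\bar\gamma)\ge\frac{3u^2}{4\eta^2}+1-\eta\bar\gamma .$$

The map $\Gamma\mapsto(\Gamma-U\Gamma U)/2$ is an orthogonal projection, so $c_a=4/(N(1-u^2))\le6/N$. By the Gaussian Poincaré inequality and (2),
$$\operatorname{Var}\gamma\le\frac6{N^2}\mathbb E\|G^2\|_2^2\le\frac{6\bar\gamma}{N^2\eta^3}\le\frac{24}{\sqrt N}\,\frac{u^2}{\eta^2}.$$
For large $N$ we conclude that
$$(\bar\gamma-\gamma_0)(\bar\gamma+\gamma_0+\eta)=\bar\gamma^2+\eta\bar\gamma-1\ge \frac{u^2}{2\eta^2}.$$
The second factor on the left is at most $4$. ∎

**Lemma 11.** *There is an absolute constant $C_0\ge1$ such that, for every $N$ and $u_0\in[0,1]$, some real symmetric orthogonal circulant matrix $U$ satisfies $|U_{ij}-u_0\delta_{ij}|\le C_0/\sqrt N$ for all $i,j$.*

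*Proof.* We use Spencer's theorem in its rounding form [17, 18]. It states that for every $n\times n$ matrix $A$ with entries in $[-1,1]$ and every $p\in[-1,1]^n$, there is $f\in\{\pm1\}^n$ with $\|A(f-p)\|_\infty\le C\sqrt n$.

For an even function $f:\mathbb Z_N\to\{\pm1\}$, the matrix
$$U_{ij}:=\frac1N\sum_{k\in\mathbb Z_N}f(k)\cos\frac{2\pi k(i-j)}N$$
is symmetric with eigenvalues $f(k)$, hence orthogonal. The entries of $NU$ are $n=\lfloor N/2\rfloor+1$ linear forms in the $n$ free values of $f$, with coefficients in $[-2,2]$. At $f\equiv u_0$ these forms equal $Nu_0\delta_{ij}$. Now apply the rounding theorem. ∎

*Proof of Theorem 7.* Let $\varepsilon\ge12C_0^2/N$, and put $\beta:=C_0/\sqrt N$ and $u_0:=\rho/(6C_0)\ge2\beta$. The matrix $U$ of Lemma 11 has constant diagonal $u\in[u_0/2,3u_0/2]$. Thus $\beta\le u\le1/4$, $3u\beta\le\varepsilon$ and $u\ge\rho/(12C_0)$. Lemmas 9 and 10 show that $H^U$ has the required properties. ∎

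## 3. Proof of Theorem 6

In this section $N$ is large, $L:=\log N$, and constants may depend on $\tau$. We write $\xi=\mathcal O(\alpha)$ if for every $p\ge1$ there is $C=C(p,\tau)$ with $(\mathbb E|\xi|^p)^{1/p}\le CL^C\alpha$. This implies $\xi\prec\alpha$. By the inequalities of Hölder and Minkowski, such bounds can be multiplied, and they can be integrated over a parameter.

For a martingale $\sum_a\int v_a(r)\,dw_a(r)$ with values in a Hilbert space, driven by independent Brownian motions, we call $\sum_a\|v_a(r)\|^2$ its *rate*. If the rate is $\mathcal O(q_r)$, then the increment over $[t,t']$ is $\mathcal O\big((\int_t^{t'}q_r\,dr)^{1/2}\big)$. This follows from the Burkholder-Davis-Gundy (BDG) inequality, whose constants do not depend on the dimension.

The main work is the following estimate.

**Theorem 12.** *For $\varepsilon$-correlated $H$, uniformly in $z\in\mathcal B_N(\tau)$,*
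$$h(z):=\frac1N\log|\det(H-z)|-\int\log|x-z|\,d\sigma(x)=\mathcal O(\rho^2/\eta).$$

*Proof of Theorem 6, given Theorem 12.* The function $h$ is the real part of a holomorphic function with derivative $m-s$. The circle of radius $r=\tau^2\eta/2$ about $z$ lies in $\mathcal B_N(\tau/2)$. Therefore
$$m(z)-s(z)=\frac1{\pi r}\int_0^{2\pi}h(z+re^{i\phi})e^{-i\phi}\,d\phi=\mathcal O(\rho^2/\eta^2).$$
This proves the claim for $\eta\ge\rho$. For $\eta<\rho$, the inequality $|\partial_\eta s|\le|s|/\eta$ gives $|s(E+i\eta)|\le(\rho/\eta)|s(E+i\rho)|=\mathcal O(\rho/\eta)$, which suffices. ∎

### 3.1. A matrix-valued characteristic

Fix $z\in\mathcal B_N(\tau)$. Put $y:=\operatorname{Im}m$ and $\eta_t:=\eta+1-t$ for $t\in[0,1]$. Note that $\eta_t\le C$ and $\int_0^1dt/\eta_t\le2L$.

Realize $g_a=w_a(1)$ with independent standard Brownian motions $w_a$. We stop the $a$-th of them at the deterministic time $t_a:=(1-Lc_a)_+$, and set
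$$H_t:=\sum_a\sqrt{c_a}\,w_a(t\wedge t_a)A_a,\qquad c_a(t):=c_a\mathbf 1_{t<t_a},\qquad S_t[Y]:=\sum_ac_a(t)A_aYA_a .$$
The purpose of the stopping is the bound

$$c_a(t)\le\eta_t/L. \tag{4}$$

The omitted part $Q:=H-H_1$ is Gaussian and independent of the process $(H_t)$. Since $1-t_a\le Lc_a$,

$$\mathbb E\|Q\|_2^2\le\|\mathbb EH\|_2^2+L\langle T\rangle,\qquad\text{so}\qquad\|Q\|_2=\mathcal O(\rho). \tag{5}$$

Let $\mathcal F_t$ be generated by $Q$ and $(H_r)_{r\le t}$.

Next we introduce the deterministic margin
$$K:=L^6(T+\Delta^2)/\eta,\qquad J:=K(I+K)^{-1},$$
and solve, path by path, the equation

$$\dot Z_t=-S_t\big[(H_t-Z_t)^{-1}\big],\qquad Z_0=(z+m)(I+K).$$

Initially $\operatorname{Im}Z_0\ge y\eta_0$. Let $\zeta$ be the first time at which the least eigenvalue of $\operatorname{Im}Z_t$ equals $y\eta_t/2$, with $\zeta:=1$ if there is no such time. The right-hand side of the equation is bounded and Lipschitz on $\{\operatorname{Im}Z\ge y\eta/4\}$. Hence there is a unique adapted solution on $[0,\zeta]$, and it is complex symmetric.

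For $t\in[0,1]$ define
$$G_t:=(H_{t\wedge\zeta}-Z_{t\wedge\zeta})^{-1},\qquad V_t:=\operatorname{Im}G_t,\qquad Y_t:=G_t-G_0,\qquad F_t:=S_t[Y_t].$$
Then $G_0=m(I-J)$ and $0\le V_0\le I$. The identities $V=G(\operatorname{Im}Z)G^*=G^*(\operatorname{Im}Z)G$ give

$$\|G_t\|\le C/\eta_t,\qquad G_t^*G_t\le CV_t/\eta_t,\qquad G_tG_t^*\le CV_t/\eta_t. \tag{6}$$

In Itô's formula for $G_t$, the drift $G_t\dot Z_tG_t$ cancels the second-order term $G_tS_t[G_t]G_t$. So $G_t$ is a bounded martingale:

$$dG_t=-\mathbf 1_{t<\zeta}\sum_a\sqrt{c_a(t)}\,G_tA_aG_t\,dw_a(t). \tag{7}$$

Finally, put
$$P_t:=\int_0^t\big(S[I]-S_r[I-J]\big)\,dr\ \ge0,\qquad B_t:=\int_0^tF_r\,dr .$$
Integrating the equation for $Z$, we find for $t\le\zeta$ that

$$Z_t=z+(1-t)m+(z+m)K+mP_t-tm\Delta-B_t. \tag{8}$$

We have $\|J\|_2^2\le\langle J\rangle\le\langle K\rangle$ and $\langle P_1\rangle\le L\langle T\rangle+\langle J(I+\Delta)\rangle$. By Lemma 3 and the Cauchy-Schwarz inequality,

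$$\langle K\rangle+\|J\|_2^2+|\langle J\Delta\rangle|+\langle P_1\rangle=\mathcal O(\rho^2/\eta). \tag{9}$$

The next lemma explains the role of $T$.

**Lemma 13.** *Let $G$ be any matrix, let $t\in[0,1]$, and put $D_b:=S_t[GA_bG]$. Then*

$$\sum_bD_b^*D_b\le\|G\|^2\sum_ac_a^2A_aG^*GA_a\le\|G\|^4\,T. \tag{10}$$

*Moreover, each of the three sums*

$$\sum_b\|D_b\|_2^2,\qquad\sum_bc_b|\langle GA_bG\,D_b\rangle|,\qquad N\sum_{a,b}c_ac_b|\langle A_aGA_bG\rangle|^2 \tag{11}$$

*is at most $\omega:=\|G\|^2\langle TG^*G\rangle$.*

*Proof.* Fix a vector $v$ and consider the linear map $\Phi(A):=S_t[GAG]v$. The $A_b$ are orthonormal, so $\sum_b|\Phi(A_b)|^2\le\sum_{i,j}|\Phi(e_ie_j^{\mathsf T})|^2$. Now $\Phi(e_ie_j^{\mathsf T})=R_jGe_i$, where $R_j:=\sum_ac_a(t)(GA_av)_jA_a$. Hence
$$\sum_b|D_bv|^2\le\|G\|^2\sum_j\operatorname{tr}R_j^*R_j=\|G\|^2\sum_ac_a(t)^2|GA_av|^2 .$$
This proves (10). Taking the normalized trace bounds the first sum in (11).

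We also have $\sum_bc_b^2\|GA_bG\|_2^2\le\omega$. The bound on the second sum now follows by Cauchy-Schwarz. For the third, use $c_ac_b\le(c_a^2+c_b^2)/2$, the symmetry in $a$ and $b$, and (2). ∎

**Lemma 14.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le N^5e^{-L^2}$ on which $\zeta=1$ and*

$$\operatorname{Im}Z_1\ge\tfrac34y\,(\eta+K+P_1). \tag{12}$$

*Proof.* We use a continuous-time form of the supermartingale behind the matrix Freedman inequality [20]. Fix $t'\in[0,1]$ and consider the real symmetric martingale $M_t:=\operatorname{Im}S_{t'}[Y_t]$. Its matrix quadratic variation is
$$[M]_t=\int_0^{t\wedge\zeta}\sum_bc_b(r)\big(\operatorname{Im}S_{t'}[G_rA_bG_r]\big)^2dr .$$
For a complex symmetric $D$ and a real vector $v$ we have $|(\operatorname{Im}D)v|\le|Dv|$. So (4), (6) and (10) give $[M]_t\le C\eta_t^{-2}T$.

For real symmetric $A$ and $D$,
$$\partial_x^2\operatorname{tr}e^{A+xD}\big|_{x=0}\le\operatorname{tr}(e^AD^2).$$
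Indeed, in an eigenbasis of $A$ this reduces to $(e^a-e^b)/(a-b)\le(e^a+e^b)/2$. By Itô's formula, $\operatorname{tr}\exp(\lambda M_t-\lambda^2[M]_t/2)$ is therefore a positive supermartingale for each $\lambda>0$, and it starts at $N$. By the maximal inequality, outside an event of probability $Ne^{-L^2}$,

$$M_t\le C\lambda\eta_t^{-2}T+L^2/\lambda\qquad\text{for all }t\in[0,1].$$

There are at most $N^2$ different maps $S_{t'}$. Let $\Omega$ be the event that the last bound holds for all of them and for all integers $1\le\lambda\le N^2$. Choosing $t'=t$ and $\lambda=\lceil L^4\eta_t/\eta\rceil$, we obtain on $\Omega$
$$\operatorname{Im}F_t\le\frac1{\eta_t}\Big(\frac{CL^4T}\eta+\frac\eta{L^2}\Big),\qquad\text{hence}\qquad\operatorname{Im}B_t\le\frac{CL^5T}\eta+\frac{2\eta}L .$$
Since $|\Delta|\le L\Delta^2/\eta+\eta/L$, it follows that $ty\Delta+\operatorname{Im}B_t\le C(K+\eta)/L$. Inserting this into (8) gives $\operatorname{Im}Z_t\ge\frac34y(\eta_t+K+P_t)$ for all $t\le\zeta$. The level $y\eta_t/2$ is thus never reached. ∎

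### 3.2. The main estimates

The estimates of this subsection concern the stopped process, so they do not require the event $\Omega$.

**Lemma 15.** *Let $A$ be an $\mathcal F_t$-measurable matrix with $\langle A^*AV_t\rangle=\mathcal O(\alpha^2)$. Then, uniformly in $r\in[t,1]$,*
$$\langle A^*AV_r\rangle=\mathcal O(\alpha^2),\qquad\langle A^*A(G_r-G_t)\rangle=\mathcal O(\alpha^2),\qquad\langle A(G_r-G_t)\rangle=\mathcal O(\alpha\rho/\sqrt\eta).$$
*For $t=0$, the hypothesis holds whenever $\|A\|_2=\mathcal O(\alpha)$.*

*Proof.* By (2), (4) and (7), for any adapted $D_r$ the martingale $\int\langle D_r\,dG_r\rangle$ has rate at most

$$\frac{\eta_r}{LN}\|G_rD_rG_r\|_2^2. \tag{13}$$

Let $v_r:=\langle A^*AV_r\rangle\ge0$. By (6), both $\|G_rA^*\|_2^2$ and $\|AG_r\|_2^2$ are at most $Cv_r/\eta_r$. Also $\|G_rA^*AG_r\|_2^2\le N\|G_rA^*\|_2^2\|AG_r\|_2^2$. Thus the martingale $\langle A^*AG_r\rangle$, whose imaginary part is $v_r$, has rate at most $Cv_r^2/(L\eta_r)$.

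For $p\ge2$, Itô's formula and Gronwall's lemma now give
$$\mathbb E[v_r^p\mid\mathcal F_t]\le v_t^p\exp\Big(\frac{Cp^2}L\int_0^1\frac{dr'}{\eta_{r'}}\Big)\le e^{2Cp^2}v_t^p .$$
This is the first claim, and BDG yields the second.

Finally, by (6) and (13), the rate of $\langle AG_r\rangle$ is at most $Cv_r/(N\eta_r^2)$. The third claim follows from BDG and $N^{-1/2}\le\rho$. ∎

**Lemma 16.** *Uniformly in $t\in[0,1]$:*

i) *$\langle F_t^*F_tV_1\rangle=\mathcal O(\rho^2/\eta_t^2)$ and $\langle F_t(G_1-G_t)\rangle=\mathcal O\big(\rho^2/(\eta_t\sqrt\eta)\big)$;*

ii) *$\langle F_tY_t\rangle=\mathcal O(\rho^2/\eta_t^2)$;*

iii) *$\int_0^1\langle Y_r\,dH_r\rangle=\mathcal O(\rho^2/\sqrt\eta)$.*

*Proof.* Lemma 15 with $A=T^{1/2}$ at time $0$, together with (6), gives
$$\omega_r:=\|G_r\|^2\langle TG_r^*G_r\rangle=\mathcal O(\rho^2\eta_r^{-3}).$$

i) For fixed $t$, the martingale $r\mapsto S_t[Y_r]$ has rate at most $\eta_r\omega_r$ in the norm $\|\cdot\|_2$. Here we used (4) and the first sum in (11). Consequently,

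$$\|S_t[Y_r]\|_2=\mathcal O(\rho\,\eta_r^{-1/2}). \tag{14}$$

Since $V_t\le C/\eta_t$, we get $\langle F_t^*F_tV_t\rangle=\mathcal O(\rho^2/\eta_t^2)$. Now apply Lemma 15 with $A=F_t$.

ii) Keep $t$ fixed and apply Itô's formula to $r\mapsto\langle S_t[Y_r]Y_r\rangle$ on $[0,t]$. By the second sum in (11), the drift is at most $\omega_r$ in modulus. It therefore contributes $\mathcal O(\rho^2\eta_t^{-2})$.

The martingale part is $2\int\langle S_t[Y_r]\,dG_r\rangle$. By (6), (13) and (14), its rate is $\mathcal O(N^{-1}\rho^2\eta_r^{-4})$. It therefore contributes $\mathcal O(\rho^2\eta_t^{-3/2})$.

iii) By the third sum in (11), the vector-valued martingale $(\sqrt{c_a}\langle A_aY_r\rangle)_a$ has rate at most $\omega_r/N$. Hence
$$\sum_ac_a|\langle A_aY_r\rangle|^2=\mathcal O\big(\rho^2/(N\eta_r^2)\big).$$
The left side bounds the rate of $\int\langle Y_r\,dH_r\rangle$, so a second application of BDG finishes the proof. ∎

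### 3.3. Comparison of determinants

The characteristic ends at $Z_1$ rather than at $z$. We account for the difference with a weighted form of the classical bound for the Hilbert-Carleman determinant.

**Lemma 17.** *Let $M$ be a matrix with $W:=-\operatorname{Im}M>0$, and let $G:=M^{-1}$. If $M+D$ is invertible, then*
$$\Big|\frac1N\log\frac{|\det(M+D)|}{|\det M|}-\operatorname{Re}\langle DG\rangle\Big|\le C\log\big(2+\|D\|\,\|(M+D)^{-1}\|\big)\;\mathcal N(D)^2,$$
*where $\mathcal N$ is the seminorm $\mathcal N(D):=\langle D^*W^{-1}D\operatorname{Im}G\rangle^{1/2}$.*

*Proof.* For every complex $\mu\ne-1$,
$$\big|\log|1+\mu|-\operatorname{Re}\mu\big|\le C|\mu|^2\log(2+|1+\mu|^{-1}),$$
as one sees by treating $|\mu|\le1/2$ and $|\mu|>1/2$ separately. We apply this to the eigenvalues $\mu_i$ of $DG$.

From $(I+DG)^{-1}=I-D(M+D)^{-1}$ we get $|1+\mu_i|^{-1}\le1+\|D\|\,\|(M+D)^{-1}\|$. Moreover, $DG$ is similar to $W^{-1/2}DGW^{1/2}$. Schur's inequality and $GWG^*=\operatorname{Im}G$ thus give
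$$\frac1N\sum_i|\mu_i|^2\le\|W^{-1/2}DGW^{1/2}\|_2^2=\mathcal N(D)^2 .$$
Summing over $i$ proves the claim. ∎

*Proof of Theorem 12.* We always have $|h(z)|\le CL+\log(1+\|H\|)$. By Lemma 14, the contribution of $\Omega^c$ to the moments of $h(z)$ is therefore negligible. From now on we work on $\Omega$.

We apply Lemma 17 with $M=H_1-Z_1$ and $M+D=H-z$, so that $W=\operatorname{Im}Z_1$ and $G=G_1$. By (8),
$$D=D_0-B_1,\qquad D_0:=(z+m)K+mP_1+R,\qquad R:=Q-m\Delta .$$
The matrix $D_0$ is $\mathcal F_0$-measurable, and $\|R\|_2=\mathcal O(\rho)$ by (5). Since $\|D\|\le N^C+\|Q\|$, the logarithmic factor in Lemma 17 is $\mathcal O(1)$.

*Step 1: the quadratic term.* By (12) we have $0\le K\le CW$, and therefore $KW^{-1}K\le CK$. The same holds for $P_1$. Lemma 15 with $A=(K+P_1)^{1/2}$, combined with (9), gives
$$\mathcal N(K)^2+\mathcal N(P_1)^2\le C\langle(K+P_1)V_1\rangle=\mathcal O(\rho^2/\eta).$$
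For the other two terms we use $W^{-1}\le C/\eta$. Lemma 15 gives $\mathcal N(R)^2=\mathcal O(\rho^2/\eta)$, and Lemma 16 i) gives
$$\mathcal N(B_1)\le\frac C{\sqrt\eta}\int_0^1\langle F_t^*F_tV_1\rangle^{1/2}dt=\mathcal O(\rho/\sqrt\eta).$$
Consequently,

$$\frac1N\log|\det(H-z)|=\frac1N\log|\det M|+\operatorname{Re}\langle DG_1\rangle+\mathcal O(\rho^2/\eta). \tag{15}$$

*Step 2: cancellation of the linear terms.* By Itô's formula,
$$\frac1N\log|\det M|=\frac1N\log|\det Z_0|+\operatorname{Re}\Big(\int_0^1\langle G_t\,dH_t\rangle+\frac12\int_0^1\langle G_tS_t[G_t]\rangle\,dt\Big).$$
Also $\langle DG_1\rangle=\langle D_0G_1\rangle-\int_0^1\langle F_tG_1\rangle\,dt$. The bilinear form $\langle A\,S_t[B]\rangle$ is symmetric, so
$$\tfrac12\langle G_tS_t[G_t]\rangle-\langle F_tG_1\rangle=\tfrac12\langle G_0S_t[G_0]\rangle-\tfrac12\langle F_tY_t\rangle-\langle F_t(G_1-G_t)\rangle .$$
Note that the term $\langle F_tG_0\rangle$ has cancelled.

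By Lemma 16, the last two terms have time integral $\mathcal O(\rho^2/\eta)$, and
$$\int_0^1\langle G_t\,dH_t\rangle=\langle G_0H_1\rangle+\mathcal O(\rho^2/\eta).$$
Lemma 15 at time $0$, applied to $K^{1/2}$, $P_1^{1/2}$ and $R$, gives $\langle D_0Y_1\rangle=\mathcal O(\rho^2/\eta)$. Up to $\mathcal O(\rho^2/\eta)$, the right side of (15) therefore equals

$$\frac1N\log|\det Z_0|+\frac12\operatorname{Re}\int_0^1\langle G_0S_t[G_0]\rangle\,dt+\operatorname{Re}\langle G_0(H_1+D_0)\rangle. \tag{16}$$

*Step 3: evaluation.* The first term of (16) is $-\log|m|+\langle\log(I+K)\rangle$. The second is $\frac12\operatorname{Re}(m^2)\,\langle(I-J)(I+\Delta-P_1)\rangle$. By Lemma 3 and (9), their sum is
$$-\log|m|+\tfrac12\operatorname{Re}(m^2)+\mathcal O(\rho^2/\eta).$$

In the third term, $G_0=m(I-J)$ and $H_1+D_0=H-m\Delta+(z+m)K+mP_1$. The same estimates show that it equals $-\operatorname{Re}(m)\langle JH\rangle+\mathcal O(\rho^2/\eta)$.

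The Gaussian variable $\langle JH\rangle$ has mean at most $3\rho\|J\|_2$ in modulus. By (2), its variance is at most $N^{-1}\|J\|_2^2\max_ac_a$, and
$$\max_ac_a\le(N\langle T\rangle)^{1/2}\le3\rho\sqrt N\le3\rho^2N.$$
Hence $\langle JH\rangle=\mathcal O(\rho\|J\|_2)=\mathcal O(\rho^2/\eta)$.

It remains to note that
$$\int\log|x-z|\,d\sigma(x)=-\log|m|+\tfrac12\operatorname{Re}(m^2).$$
Both sides are real parts of holomorphic functions with derivative $-m$, and their difference tends to zero as $z\to i\infty$. ∎

## Appendix A. Implications of Theorem 6

On $\mathcal B_N(\tau)$, the functions $s-m$ and $\Psi$ are $N^C$-Lipschitz, and $\Psi\ge N^{-C}$. A union bound over a fine grid, as in [13, Appendix A], shows that Theorem 6 holds simultaneously in $z$:

$$\sup_{z\in\mathcal B_N(\tau)}|s(z)-m(z)|/\Psi(\eta)\prec1. \tag{17}$$

**Theorem 18 (Semicircle law on bulk intervals).** *Fix $\tau\in(0,1)$ and $\delta>0$, and let $H$ be $\varepsilon$-correlated. With suprema over intervals $\mathcal I\subseteq[-2+\tau,2-\tau]$,*
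$$\sup_{\mathcal I}|\sigma_N(\mathcal I)-\sigma(\mathcal I)|\prec\rho,\qquad\sup_{|\mathcal I|\ge N^\delta\rho}\Big|\frac{\sigma_N(\mathcal I)}{\sigma(\mathcal I)}-1\Big|\prec N^{-\delta}.$$

*Proof.* For a probability measure $\nu$ with Stieltjes transform $s_\nu$, put
$$n_\nu(E):=\int\Big(\frac12+\frac1\pi\arctan\frac{E-x}\rho\Big)d\nu(x).$$
Both $\nu((-\infty,E))$ and $\nu((-\infty,E])$ differ from $n_\nu(E)$ by at most
$$\int\min\Big(1,\frac\rho{|x-E|}\Big)d\nu(x)\le2\rho+4\rho\sum_{k\ge0:\,2^k\rho\le1}\operatorname{Im}s_\nu(E+i2^k\rho).$$
Here we decomposed dyadically and used $\nu([E-\eta,E+\eta])\le2\eta\operatorname{Im}s_\nu(E+i\eta)$. For $\nu=\sigma_N$ and $\nu=\sigma$, this error is $\prec\rho$ by (17), simultaneously in $|E|\le 2-\tau$.

The increment of $n_{\sigma_N}-n_\sigma$ over $\mathcal I$ is $\pi^{-1}\operatorname{Im}\int_{\mathcal I}(s-m)(E+i\rho)\,dE$. Replace this segment by the other three sides of the rectangle $\mathcal I+i[\rho,1]$. By (17), the integral is
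$$\prec\rho^2+\int_\rho^1\rho^2\eta^{-2}\,d\eta\le2\rho .$$
This proves the first claim. The second follows because $\sigma(\mathcal I)\ge c|\mathcal I|$. ∎

For $\varepsilon=C/N$, these are the same bulk interval bounds as those obtained in [13, Appendix A] for ensembles of Curie-Weiss type. In our class they cannot be improved by a power of $N$, since the ensemble of Theorem 7 has $\sigma_N(\{0\})\ge c\rho$.

That ensemble has a singular covariance matrix. Our last result shows that a small lower bound on the covariance matrix restores GOE behavior, at the origin as well as at all other bulk energies. For eigenvalues $\lambda_1,\dots,\lambda_N$ of $H$, a function $\varphi\in C_c^\infty(\mathbb R^k)$ and a number $f>0$, write
$$\mathcal S_\varphi(H,E,f):=\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}\varphi\big(Nf(\lambda_{i_1}-E),\dots,Nf(\lambda_{i_k}-E)\big).$$
Let $\mathcal S_\varphi^{\rm GOE}:=\mathcal S_\varphi(N^{-1/2}\Gamma,0,f_\sigma(0))$.

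**Theorem 19 (Bulk universality).** *Fix $\delta>0$ and $E\in(-2,2)$. Let $H$ be $\varepsilon$-correlated with $N^{-1}\le\varepsilon\le N^{-1/2-2\delta}$. Suppose that the covariance matrix of $(X_{ij})_{i\le j}$ has least eigenvalue at least $N^\delta\rho$. Then for every $k$ and every $\varphi\in C_c^\infty(\mathbb R^k)$,*
$$\mathcal S_\varphi(H,E,f_\sigma(E))-\mathcal S_\varphi^{\rm GOE}\to0\qquad(N\to\infty).$$

*Proof.* We use the following theorem of Landon, Sosoe and Yau [16, Theorem 2.2]. Let $V$ be deterministic and real symmetric, with $\|V\|\le N^C$. Suppose its Stieltjes transform satisfies $c\le\operatorname{Im}s_V(E'+i\eta)\le C$ for $|E'-E|\le d$ and $g\le\eta\le10$. Suppose also that, for a fixed $\delta'>0$,
$$g\ge N^{-1+\delta'},\qquad d\le N^{-\delta'},\qquad N^{\delta'}g\le t\le N^{-\delta'}d^2 .$$
Then $\mathcal S_\varphi(V+\sqrt{t/N}\,\Gamma,E,f_t)-\mathcal S^{\rm GOE}_\varphi\to0$, uniformly in such $V$. Here $f_t=\pi^{-1}\operatorname{Im}m_t(E+i0)$, where $m_t(z)$ is the unique solution of $m_t=s_V(z+tm_t)$ in the upper half-plane.

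Take $t=N^\delta\rho/2$, $g=N^{\delta/2}\rho$, $d=N^{-\delta/4}$ and $\delta'=\delta/4$. By the covariance assumption, $H$ has the law of $V+\sqrt{t/N}\,\Gamma$, where $V$ is independent of $\Gamma$ and $V/\sqrt{1-t}$ is $2\varepsilon$-correlated. Outside an event whose probability is smaller than every power of $N$, we have $\|V\|\le N^2$. By (17), outside such an event we also have $|s_V-m|\le N^{-\delta/2}$ on the required domain. The exceptional events are negligible, since the sum defining $\mathcal S_\varphi$ has at most $N^k$ terms. We condition on $V$ and apply the quoted theorem.

It remains to identify $f_t$. For $0<\eta\le t$, the map $w\mapsto s_V(E+i\eta+tw)$ sends the closed disc of radius $2N^{-\delta/2}$ about $m(E+i0)$ into itself. By Brouwer's theorem and uniqueness, $m_t(E+i\eta)$ lies in that disc. Hence $f_t=f_\sigma(E)+o(1)$.

Replacing $f_t$ by $f_\sigma(E)$ changes the test function by at most $o(1)\tilde\varphi$, for a fixed nonnegative $\tilde\varphi\in C_c^\infty(\mathbb R^k)$. The quoted theorem, applied to $\tilde\varphi$, shows that this changes the statistic by $o(1)$. ∎

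## References

[1] S. Aaronson. BQP and the polynomial hierarchy. *Proc. 42nd ACM STOC* (2010).

[2] O. Ajanki, L. Erdős, T. Krüger. Local spectral statistics of Gaussian matrices with correlated entries. arXiv:1510.01147.

[3] O. Ajanki, L. Erdős, T. Krüger. Stability of the matrix Dyson equation and random matrices with correlations. arXiv:1604.08188.

[4] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023).

[5] D. Banerjee, S. S. Mukherjee, D. Pal. Edge spectra of Gaussian random symmetric matrices with correlated entries. arXiv:2409.11381.

[6] F. Benaych-Georges, A. Knowles. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.

[7] R. Catalano, M. Fleermann, W. Kirsch. Random band and block matrices with correlated entries. arXiv:2202.04707.

[8] Z. Che. Universality of random matrices with correlated entries. arXiv:1604.05709.

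[9] L. Erdős, J. Henheik, V. Riabov. Cusp universality for correlated random matrices. arXiv:2410.06813.

[10] L. Erdős, T. Krüger, D. Schröder. Random matrices with slow correlation decay. *Forum Math. Sigma* 7 (2019).

[11] L. Erdős, J. Lee. Mesoscopic eigenvalue statistics for correlated random matrices. arXiv:2607.05848.

[12] L. Erdős, B. Schlein, H.-T. Yau. Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.* 287 (2009).

[13] M. Fleermann, W. Kirsch, T. Kriecherbauer. Local semicircle law for Curie-Weiss type ensembles. arXiv:1907.08782.

[14] M. Fleermann, W. Kirsch, T. Kriecherbauer. The almost sure semicircle law for random band matrices with dependent entries. arXiv:1711.10196.

[15] W. Hochstättler, W. Kirsch, S. Warzel. Semicircle law for a matrix ensemble with dependent entries. arXiv:1401.6636.

[16] B. Landon, P. Sosoe, H.-T. Yau. Fixed energy universality of Dyson Brownian motion. *Adv. Math.* 346 (2019). arXiv:1609.09011.

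[17] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7 (1986).

[18] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289 (1985).

[19] P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. arXiv:1906.10677.

[20] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16 (2011).

[21] J. Verbaarschot. Spectrum of the QCD Dirac operator and chiral random matrix theory. *Phys. Rev. Lett.* 72 (1994).
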